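# Provable Limits of Mixup for Finding Multiclass Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

For two Gaussian classes with separability constant $\kappa$, Oh and Yun (2023) showed that vanilla training needs $\exp(\Omega(\kappa))$ samples to find the Bayes boundary, while Mixup needs only about $\kappa^2$. We determine when this benefit survives for $K\ge3$ equally likely classes with affinely independent means. If three means form an obtuse triangle in the Mahalanobis metric, then *every* mixing rule needs $\exp(\Omega(\kappa))$ samples, and this order is tight. The rule may combine any number of points, extrapolate, weight inputs and labels differently, and be tuned with full knowledge of the distribution and the sample. If no triangle is obtuse, then a rule in Oh and Yun's family has sample complexity independent of $\kappa$. The lower bound follows from a structural fact: mixing forces the learned logit gaps between classes to approximately obey the triangle inequality.

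## 1 Introduction

Mixup (Zhang et al., 2018) fits a model to weighted averages of training examples. Oh and Yun (2023) identified a setting in which this saves exponentially many samples. For two Gaussian classes with covariance $\kappa^{-1}\Sigma$, empirical risk minimization (ERM) generically needs between $\exp(\Omega(\kappa))$ and $\exp(O(\kappa^2))$ samples to find the Bayes direction. They call this the *curse of separability*; a classical relative is the inefficiency of logistic regression found by Efron (1975). They also prove that each rule in a broad Mixup family finds that direction with $O(\kappa^2)$ samples, up to logarithms.

Later work studies the preference of Mixup for low-variance features (Chidambaram and Ge, 2025) and early stopping on binary Gaussian mixtures (Buna et al., 2026). To our knowledge, it was not known whether mixing can remove the curse with more than two classes.

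Particular rules are known to fail on particular data. Mixed points can collide with another class (Guo et al., 2019), and Chidambaram et al. (2022) prove a failure on collinear data for some Beta distributions. Closest to our work, Sohn et al. (2022) give a three-class example in which linear label mixing reduces the margin of softmax regression. These results leave open whether a better choice of mixing weights would succeed. We show that the answer depends exactly on the angles between the class means.

### 1.1 Our Contributions

- In Section 3, we prove an approximate triangle inequality that holds for all mixing rules simultaneously (Theorem 3.1). It follows that **one obtuse triangle restores the curse for every rule** (Theorem 3.2). Mixing can then lose all but an arbitrarily small fraction of the Bayes error exponent (Corollary 3.3). The order $\exp(\Theta(\kappa))$ is tight (Proposition 3.4).
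- In Section 4, we prove that **obtuse triangles are the only obstruction**. Without them, an explicit pairwise rule reaches cosine similarity $1-\epsilon$ with $O(Kd/\epsilon)$ samples for all large $\kappa$ (Theorem 4.1).

## 2 Problem Setting and Notation

**Data Generating Distribution.** Fix $K\ge3$, affinely independent $\mu_1,\dots,\mu_K\in\mathbb R^d$, and $\Sigma\succ0$. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d., with $y$ uniform on $[K]$ and $x\mid y\sim N(\mu_y,\kappa^{-1}\Sigma)$. Write $\mu_{rs}=\mu_r-\mu_s$. The means are *obtuse* if $\mu_{rt}^\top\Sigma^{-1}\mu_{st}<0$ for some distinct $r,s,t$.

**Bayes Optimal Classifier.** A classifier is an affine map $f:\mathbb R^d\to\mathbb R^K$. It predicts its largest coordinate, breaking ties by index. Its weight matrix $W$ has rows $w_k$, and $w_{rs}=w_r-w_s$. Adding the same function to all coordinates changes nothing, so we normalize $\sum_kf_k=0$. The Bayes classifier $f^*$, with weights $W^*$, satisfies
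$$f_r^*(x)-f_s^*(x)=\mu_{rs}^\top\Sigma^{-1}\big(x-\tfrac12(\mu_r+\mu_s)\big).$$
Let $\operatorname{sim}(W,W^*)$ be the Frobenius cosine similarity of $W\Sigma^{1/2}$ and $W^*\Sigma^{1/2}$. Sample complexity means the sample size from which on a minimizer of the training loss has similarity at least $1-\epsilon$ with probability $0.99$.

**Definition 2.1 (Mixing Loss).** A *mixing rule* $\mathcal R$ is a distribution on pairs $(a,b)$ of finite real sequences of equal length, where $\sum_ja_j=1$, $b$ is a probability vector, and $\mathbb E\|a\|<\infty$. Its loss is
$$\mathcal L_S^{\mathcal R}(f)=\mathbb E\,\ell\Big(f\big(\textstyle\sum_ja_jX_j\big),\sum_jb_je_{Y_j}\Big),\qquad \ell(z,p)=\log\sum_ke^{z_k}-p^\top z.$$
Here the $(X_j,Y_j)$ are i.i.d. uniform draws from $S$, independent of $(a,b)$.

This includes ERM, Mixup of any order, extrapolation, label smoothing toward the class frequencies, and all mixtures of these. It does not include coordinate masks, or weights that depend on which points were drawn.

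**Comparison to the Setting of Oh and Yun (2023).** Their family is $a=(g(\lambda),1-g(\lambda))$, $b=(\lambda,1-\lambda)$ with $\lambda\sim\Lambda$. They draw one $\lambda$ per pair. We average over the weights, which gives the objective of training with fresh draws at each step. We also include intercepts, which the multiclass Bayes classifier generally needs.

**Notation.** Norms are Euclidean or Frobenius. The class frequencies, class means and overall mean of $S$ are $\pi_k$, $\hat\mu_k$ and $\bar x$. Let $H=\mathbf 1^\perp\subset\mathbb R^K$, let $J$ be the orthogonal projection onto $H$, and let $u_k=Je_k$. We write $l(z)=\log(1+e^{-z})$ and $\operatorname{osc}(v)=\max_kv_k-\min_kv_k$. Constants may depend on the means and $\Sigma$ unless called universal.

## 3 Every Mixing Rule Suffers the Curse on Obtuse Means

Define the *logit gap* between classes $r$ and $s$ as $\Delta_{rs}(W)=w_{rs}^\top\mu_{rs}$. Call $S$ *$\delta$-regular* if $|\pi_k-1/K|\le\delta$ for all $k$ and $\|x_i-\mu_{y_i}\|\le\delta$ for all $i$. Our first theorem is deterministic.

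**Theorem 3.1.** *For every $\epsilon>0$ there is $\delta_0>0$ with the following property. Let $S$ be $\delta_0$-regular. Suppose $f$ has $W\neq0$ and, for some distinct $r,s,t$,*
$$\operatorname{sim}(W,W^*)\ge\epsilon,\qquad \Delta_{rs}(W)\ge\Delta_{rt}(W)+\Delta_{ts}(W)+\epsilon\|W\|.\tag{1}$$
*Then a single classifier $f'$ satisfies $\mathcal L_S^{\mathcal R}(f')<\mathcal L_S^{\mathcal R}(f)$ for every mixing rule $\mathcal R$. If the means are equidistant in the Euclidean norm, then also $\|W'\|<\|W\|$.*

*Proof Sketch.* We take $f'$ to be a rescaled and shifted version of the barycentric coordinates of the class means. The labels enter the loss linearly, as in loss factorization (Patrini et al., 2016), and one choice of scale cancels them for all rules at once. On noiseless balanced data, $f'$ is the average of $f$ over permutations of the classes, so convexity favors $f'$.

The difficulty is that the gain can be exponentially small, yet it must survive noise and class imbalance uniformly over all rules and scales. We treat the mixed points as weighted voters. Either some voter can change the winner from $r$ to $t$ by switching from a third class $s$, or one voter is a dictator (Lemma C.1). This alternative is in the spirit of Gibbard (1973) and Satterthwaite (1975). In the first case, (1) gives a gain proportional to the scale of $f$. In the second, a tail comparison shows that the ratio of the hard-label losses diverges (Lemma C.2). Appendix A.1 has the full proof. ∎

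**Theorem 3.2.** *Suppose the means are obtuse. There are $\epsilon_0,c,C>0$ such that, if $\kappa\ge C$ and $n\le e^{c\kappa}$, the following holds with probability at least $1-2Ke^{-cn}-e^{-c\kappa}$. For every mixing rule $\mathcal R$, no classifier with $\operatorname{sim}(W,W^*)\ge1-\epsilon_0$ minimizes $\mathcal L_S^{\mathcal R}$.*

*If the means are equidistant in the Euclidean norm, the same holds for $\mathcal L_S^{\mathcal R}+\gamma\|W\|^2$, simultaneously for all $\gamma\ge0$.*

*Proof.* For an obtuse triple,
$$\Delta_{rs}(W^*)-\Delta_{rt}(W^*)-\Delta_{ts}(W^*)=-2\mu_{rt}^\top\Sigma^{-1}\mu_{st}>0.$$
By continuity and scale invariance, there are $\epsilon,\epsilon_0>0$ such that similarity at least $1-\epsilon_0$ implies (1). By Hoeffding's inequality and Gaussian tails, $S$ fails to be $\delta_0$-regular with probability at most $2Ke^{-cn}+ne^{-2c\kappa}$, for small $c$ and large $\kappa$. Apply Theorem 3.1. ∎

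The event does not depend on $\mathcal R$, so the rule may be chosen after seeing $S$ and the distribution. A linear change of coordinates makes any affinely independent means equidistant while preserving Mahalanobis angles. Thus every obtuse shape has a realization on which weight decay does not help either.

**Intuitive Explanation.** The Bayes logit gaps are *squared* Mahalanobis distances. Squared distances obey the triangle inequality exactly when no angle is obtuse. Geometrically, the midpoint of the long side of an obtuse triangle is closer to the third vertex than to either endpoint. The effect resembles class masking in least squares classification (Hastie et al., 2009, §4.2).

The failure also appears in the test error. Let $Q$ be the standard Gaussian tail function.

**Corollary 3.3.** *Let $\Sigma=I_2$, $\mu_1=(-1,0)$, $\mu_2=(1,0)$ and $\mu_3=(0,h)$, with $0<h<1$. In the range and with the probability given in Theorem 3.2, for suitable $c,C$, every minimizer of every mixing loss has test error at least*
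$$\tfrac13Q(2h\sqrt\kappa)\ \ge\ (\text{Bayes error})^{24h^2}.$$

Finally, ERM is itself a mixing rule, and it matches the order of the lower bound.

**Proposition 3.4.** *There is $C>0$ such that, if $\kappa\ge C$ and $n\ge e^{C\kappa}/\delta$, then with probability at least $1-\delta$ the ERM minimizer exists and has similarity at least $1-C/\kappa^2$.*

The proof is a standard localization argument. It also applies to two classes, where it lowers the exponent in Theorem 3.4 of Oh and Yun (2023) from $\kappa^2$ to $\kappa$.

## 4 Mixup Escapes the Curse When No Triangle Is Obtuse

Let $\mathcal R_\kappa$ be the rule in Oh and Yun's family with
$$\lambda\sim\mathrm{Unif}[0,1],\qquad g(\lambda)=\tfrac12+\kappa^{-3/4}(2\lambda-1).$$
Its inputs are close to those of Midpoint Mixup (Guo, 2021; Chidambaram et al., 2023), but its labels range over the whole segment.

**Theorem 4.1.** *Suppose the means are not obtuse, and let $\epsilon,\delta\in(0,1)$. There are a universal constant $C$ and a threshold $\kappa_0$ such that the following holds whenever $\kappa\ge\kappa_0$ and*
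$$n\ge \frac{CK\,(d+\log(K/\delta))}{\epsilon}.$$
*With probability at least $1-\delta$, the loss $\mathcal L_S^{\mathcal R_\kappa}$ has a minimizer, and every minimizer satisfies*
$$\operatorname{sim}(W,W^*)\ge1-\epsilon,\qquad \big|(f_r-f_s)\big(\tfrac{\mu_r+\mu_s}2\big)\big|=O(\kappa^{-1/2})\|W\|\quad\text{for all }r,s.$$
*The threshold $\kappa_0$ depends on $\epsilon$, $\delta$, the means and $\Sigma$, but not on $n$.*

*Proof Sketch.* Restrict the softmax at each mixed point to the classes of its two parents. For logits of scale $\kappa^{1/4}$, the restricted loss approaches a sum of quadratic objectives for pairwise linear discriminant analysis. Without obtuse angles, a small perturbation of the Bayes classifier makes the omitted classes exponentially unlikely at every midpoint. Appendix B has the full proof. ∎

**Where the Angles Enter.** The analysis of the restricted loss uses no assumption on angles. Obtuse instances are therefore statistically easy. Their difficulty for mixing comes from the third class competing in the softmax.

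## 5 Conclusion

For equally likely Gaussian classes with affinely independent means, and for small fixed $\epsilon$, the best mixing rule has one of two behaviors. Its sample complexity is bounded in $\kappa$ if no three means form an obtuse triangle, and it is $\exp(\Theta(\kappa))$ otherwise. Two classes contain no triangle, so the binary theory does not encounter this obstruction. Our constant $c$ comes from compactness, and its sharp value remains open.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

**Step 1: A Competitor That Cancels the Labels.**

Let $\hat M=[\hat\mu_1,\dots,\hat\mu_K]J$, and define $M$ likewise from the true means. For small $\delta_0$, the kernel of $\hat M$ is spanned by $\mathbf 1$. Its pseudoinverse $P$ then has range $H$ and satisfies $P\hat M=J$. Put
$$A=W\hat M,\qquad C_\pi=\operatorname{diag}(\pi)-\pi\pi^\top,\qquad \theta=\frac{\operatorname{tr}(AC_\pi)}{\operatorname{tr}C_\pi},$$
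and define, up to normalization,
$$f'(x)=\log\pi+\theta P(x-\bar x).$$

Fix $(a,b)$, and let $(\tilde x,\tilde y)$ be the mixed example. By independence of the draws,
$$\mathbb E\,\tilde y^\top f(\tilde x)=\pi^\top f(\bar x)+(a^\top b)\operatorname{tr}(AC_\pi).$$
The last term is the same for $f'$, by the choice of $\theta$. Let $\psi_\pi(v)=\log\sum_k\pi_ke^{v_k}-\pi^\top v\ge0$. Since $\mathbb E\tilde x=\bar x$, the loss of $f$ minus the loss of $f'$ is
$$D(a)=\mathbb E\,\psi_\pi\big(f(\tilde x)-\log\pi\big)-\mathbb E\,\psi_\pi\big(f'(\tilde x)-\log\pi\big).$$
This does not depend on $b$. For the claim about losses, it suffices to prove $D(a)>0$ for every $a$.

Suppose the theorem fails for this $f'$ along a sequence of $o(1)$-regular samples and classifiers satisfying (1). We suppress the sequence index and pass to subsequences freely. We may assume that $(r,s,t)=(1,2,3)$ and that $W/\|W\|$ converges.

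Since $\operatorname{tr}(WM)=\operatorname{tr}(W\Sigma W^{*\top})$, the first part of (1) shows that $\theta/\|W\|$ has a positive limit. Hence $W/\theta\to W_\infty$, and $B=W_\infty M$ satisfies
$$B=JBJ,\qquad \operatorname{tr}B=K-1,\qquad d_{12}>d_{13}+d_{23},\tag{2}$$
where $d_{rs}=(e_r-e_s)^\top B(e_r-e_s)$. In particular $B\ne J$. Expanding $d_{12}$, and swapping classes 1 and 2 if necessary, gives
$$(e_1-e_3)^\top B(e_2-e_3)<0.\tag{3}$$

For equidistant means, $P\to M^+$, which is a multiple of $M^\top$. By (2), $W_\infty-M^+$ is nonzero and orthogonal to $M^+$. Thus $\|\theta P\|<\|W\|$ eventually, which is the claim about norms. We may therefore assume that each term of the sequence comes with some $a$ for which $D(a)\le0$.

**Step 2: Removing Noise and Class Imbalance.**

Write $V\preceq V'$ if $\mathbb E\phi(V)\le\mathbb E\phi(V')$ for all convex $\phi$. This order is preserved by linear combinations of independent variables. Let $I,I_1,I_2,\dots$ be i.i.d. uniform on $[K]$.

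We have $P(X-\bar x)=u_Y+o(1)$ uniformly. So we can choose $\delta\to0$ such that $\pi\ge(1-\delta)\mathbf 1/K$ and $\mathbf 1/K\ge(1-\delta)\pi$ coordinatewise, and such that $P(X-\bar x)\in(1+\delta)\operatorname{conv}\{u_k\}$ always. Set
$$\alpha=(1+\delta)\theta a,\quad V=\frac{W(X-\bar x)}{(1+\delta)\theta},\quad V'=\frac{P(X-\bar x)}{1+\delta},\quad \hat B=\frac{(1-\delta)A}{(1+\delta)\theta}\to B.$$
Let $\beta=J(f(\bar x)-\log\pi)$. Modulo $\mathbf 1$,
$$f(\tilde x)-\log\pi=\beta+\sum_j\alpha_jV_j,\qquad f'(\tilde x)-\log\pi=\sum_j\alpha_jV'_j.$$
We claim that
$$V'\preceq u_I,\qquad \hat Bu_I\preceq V.\tag{4}$$

For the first relation, write $V'=\sum_kp_ku_k$ with a random probability vector $p$. Since $\mathbb EV'=0$, we have $\mathbb Ep_k=1/K$, and convexity gives the claim.

For the second, write $\pi=(1-\delta)\mathbf 1/K+\delta\pi'$. Generate $Y$ by copying $I$ with probability $1-\delta$ and drawing from $\pi'$ otherwise, and then draw $X$ given $Y$. Then $\mathbb E[e_Y-\pi\mid I]=(1-\delta)u_I$, so $\mathbb E[V\mid I]=\hat Bu_I$. Jensen's inequality gives the claim.

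Let $\psi=\psi_{\mathbf 1/K}$. Since $\psi_\pi$ is nonnegative and concave in $\pi$, we have $(1-\delta)\psi\le\psi_\pi\le\psi/(1-\delta)$. Put $T=\sum_j\alpha_ju_{I_j}$ and $\rho=\|\alpha\|>0$. Then $D(a)\le0$ and (4) give
$$\mathbb E\psi(\beta+\hat BT)\le(1+o(1))\,\mathbb E\psi(T).$$

The function $\psi$ has bounded gradient and Hessian, and it vanishes together with its gradient at $0$. So $\mathbb E\psi(T)=O(\min\{\rho,\rho^2\})$. For $\tilde B$ between $B$ and $\hat B$, subtracting $\nabla\psi(\beta)$ and using $\mathbb ET=0$ shows that
$$\big|\mathbb E\langle\nabla\psi(\beta+\tilde BT),(\hat B-B)T\rangle\big|=o(\min\{\rho,\rho^2\}).$$
Integrating along the segment from $B$ to $\hat B$, we obtain
$$\mathbb E\psi(\beta+BT)-\mathbb E\psi(T)\le o(\min\{\rho,\rho^2\}).\tag{5}$$

**Step 3: The Scale $\rho$ Is Unbounded.**

Let $\Pi$ be a uniform permutation matrix. For $v\in H$, put $z_\Pi(v)=\Pi^\top(\beta+B\Pi v)$. By (2), $\mathbb E\,\Pi^\top B\Pi=J$. Hence
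$$\mathbb E_\Pi z_\Pi(v)=v,\qquad \mathbb E_\Pi\|z_\Pi(v)-v\|^2=\|\beta\|^2+\frac{\|B-J\|^2\|v\|^2}{K-1}.\tag{6}$$
Both $\psi$ and the law of $T$ are permutation invariant. So the left side of (5) equals $\mathbb E\,\Gamma(T)$, where
$$\Gamma(v)=\mathbb E_\Pi\big[\psi(z_\Pi)-\psi(v)-\langle\nabla\psi(v),z_\Pi-v\rangle\big].$$

The bracket is nonnegative and nondecreasing along rays from $v$. By (6), some $\Pi$ has $\|z_\Pi-v\|\ge c\|v\|$. Since $\psi$ is strongly convex on bounded subsets of $H$, it follows that $\Gamma(v)\ge c_R\|v\|^2$ for $\|v\|\le R$, with $c_R>0$ independent of $\beta$.

We have $\mathbb E\|T\|^2\ge2\rho^2/3$ and $\mathbb E\|T\|^4\le3\rho^4$. If $\rho$ were bounded, taking $R=3\sup\rho$ would give $\mathbb E\Gamma(T)\ge c_R\rho^2/3$, contradicting (5). So we may assume $\rho\to\infty$.

**Step 4: One Weight Dominates All the Others.**

On $H$ we have $\max v-\log K\le\psi(v)\le\max v$. By Jensen's inequality and (5), $\psi(\beta)=O(\rho)$, so we may assume $\beta/\rho\to\beta_\infty$.

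Sort $\alpha$ by decreasing absolute value, pad it with zeros, and assume $\alpha_j/\rho\to\omega_j$ for every $j$. Then $T/\rho$ converges in law to
$$U=\sum_j\omega_ju_{I_j}+\big(1-\|\omega\|^2\big)^{1/2}G,\qquad G\sim N(0,J/K)\text{ independent}.\tag{7}$$
Indeed, split the sum at an index $N$ that tends to infinity slowly enough. The head converges in $L^2$. The tail has weights at most $N^{-1/2}$, so Lindeberg's theorem applies to it.

Second moments are bounded, so we may divide (5) by $\rho$ and take the limit. With $\beta_\infty$ in place of $\beta$ in $z_\Pi$, this gives
$$\mathbb E\big[\mathbb E_\Pi\max z_\Pi(U)-\max U\big]\le0.$$
The integrand is continuous. By (6), at a point $v$ it equals $\mathbb E_\Pi[\max z_\Pi-(z_\Pi)_k]\ge0$ for any $k\in\arg\max v$. It therefore vanishes on the support of $U$. The term with $\Pi$ equal to the identity shows that
$$\arg\max v\subset\arg\max(\beta_\infty+Bv)\quad\text{for all }v\in\operatorname{supp}U.\tag{8}$$

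Call $(v,v')$ a *spoiler pair* if, for some distinct $r,s,t$ and some $\tau>0$,
$$v'=v+\tau(e_t-e_s),\qquad r\in\arg\max v,\qquad t\in\arg\max v'.$$
If $\operatorname{supp}U$ contained such a pair, permutation invariance would give one with $(r,s,t)=(1,2,3)$. Then (8) would imply
$$(e_1-e_3)^\top(\beta_\infty+Bv)\ge0\ge(e_1-e_3)^\top(\beta_\infty+Bv').$$
Subtracting contradicts (3). So there is no spoiler pair, and Lemma C.1 yields
$$\|\omega\|=1,\qquad \omega_1>\sum_{j\ge2}|\omega_j|.\tag{9}$$
In particular, $\alpha/\rho\to\omega$ in $\ell_2$.

**Step 5: The Dominant Weight Gives a Contradiction.**

Since $D(a)$ does not depend on $b$, we may take $b=(1,0,\dots,0)$. Let $L$ and $L'$ be the resulting losses of $f$ and $f'$. We will show that $L'<L$, using
$$\frac1{K-1}\sum_{s\ne r}l(z_r-z_s)\le\ell(z,e_r)\le\sum_{s\ne r}l(z_r-z_s).$$
Let the $\zeta_j$ be i.i.d., equal to $\pm1$ with probability $1/K$ each and to $0$ otherwise. Put
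$$Z=\sum_{j\ge2}(\alpha_j/\rho)\zeta_j,\qquad F(x)=\mathbb E\,l\big(\rho(x+Z)\big)>0.$$
Condition on the first draw and apply (4) to the others. Since $V_1'=u_{Y_1}+o(1)$ uniformly,
$$L'\le K\,F(\omega_1-o(1)).\tag{10}$$

Likewise $V_1=\hat Bu_{Y_1}+o(1)$. With $g_{rs}(k)=(e_r-e_s)^\top\hat Bu_k$, we get
$$L\ge\frac1{2K^2}\sum_{r\ne s}\mathbb E\,l\Big(\beta_r-\beta_s+\alpha_1g_{rs}(r)+o(\rho)+\sum_{j\ge2}\alpha_jg_{rs}(I_j)\Big).$$
Fix $r<s$ and note that $g_{sr}=-g_{rs}$. In the $(s,r)$ term, apply to every $I_j$ the transposition of a maximizer and a minimizer of $g_{rs}$. This preserves its law. Now combine the $(r,s)$ and $(s,r)$ terms by convexity of $l$. The intercepts cancel, leaving
$$L\ge\frac1{K^2}\sum_{r<s}\mathbb E\,l\Big(\rho\big[\omega_1d_{rs}/2+o(1)+(h_{rs}+o(1))Z\big]\Big),$$
where $h_{rs}=\lim\operatorname{osc}(g_{rs})/2$ and the $o(1)$ terms are deterministic.

By (2), the numbers $d_{rs}/2$ average to $1$ and are not all equal. Also $h_{rs}\ge d_{rs}/2$, and (3) makes this strict for $(r,s)=(1,3)$. A small perturbation of the uniform weights therefore gives a probability vector $p$ on pairs with
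$$\sum p_{rs}d_{rs}/2<1<\sum p_{rs}h_{rs}.$$
Bound the sum over pairs below by its $p$-average, and apply Jensen's inequality. Since $\mathbb EZ=0$, the function $h\mapsto\mathbb E\,l(x+hZ)$ is nondecreasing for $h\ge0$. So for every small fixed $\eta>0$, eventually
$$L\ge K^{-2}F(\omega_1-2\eta).\tag{11}$$

By (9), we may also require $3\eta<\omega_1-\sum_{j\ge2}|\omega_j|$. Fix $\nu\in(0,\eta/2]$ with $8\nu^2/\eta^2<K^{-3}$, and choose $N$ with $\sum_{j>N}\omega_j^2<\nu^2$. Eventually the terms of $Z$ with $j\le N$ sum to at most $\omega_1-3\eta$ in absolute value, and the remaining weights have norm at most $\nu$. Condition on the former terms and apply Lemma C.2 to the latter:
$$F(\omega_1-\eta)\le\big(2e^{-\rho\eta}+8\nu^2/\eta^2\big)F(\omega_1-2\eta)<K^{-3}F(\omega_1-2\eta).$$
With (10) and (11), this gives $L'<L$ eventually, contradicting $D(a)\le0$. ∎

### A.2 Proof of Corollary 3.3

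Suppose $f$ has test error below $Q(2h\sqrt\kappa)/3$. Then every class has error below $Q(2h\sqrt\kappa)$. Each $w_{rs}$ is nonzero, since otherwise some class is never predicted. Hence $(f_r-f_s)(\mu_r)\ge2h\|w_{rs}\|$ for all $r\ne s$.

Adding the two orders gives $\Delta_{rs}\ge4h\|w_{rs}\|$. Since $\sum_{r<s}\Delta_{rs}=3\langle W,W^*\rangle$, the similarity is bounded below by a positive constant. Moreover $\|\mu_{13}+\mu_{23}\|=2h$, so
$$\Delta_{13}+\Delta_{23}-\Delta_{12}=w_{13}^\top\mu_{23}+w_{23}^\top\mu_{13}\le\sum_{r=1,2}\big(2h\|w_{r3}\|-\Delta_{r3}\big)\le-2h\|W\|.$$
Thus (1) holds with $\epsilon$ depending only on $h$. On a $\delta_0$-regular sample, $f$ therefore minimizes no mixing loss.

Finally, the Bayes error is at most $2Q(\sqrt\kappa/2)\le e^{-\kappa/8}$, while $Q(2h\sqrt\kappa)/3\ge e^{-3h^2\kappa}$ for large $\kappa$. ∎

### A.3 Proof of Proposition 3.4

The softmax of $\kappa f^*$ is the true posterior. So the gradient of the ERM loss at $\kappa f^*$ has mean zero and second moment $O(1/n)$.

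Let $R=1+\max_k\|\mu_k\|$, and consider parameters within distance $1$ of $\kappa f^*$. At points with $\|x\|\le R$, all softmax probabilities are at least $e^{-C_1\kappa}$. On this ball of parameters, the Hessian is therefore at least $e^{-C_1\kappa}\lambda_{\min}(\Xi)$ times the identity, where
$$\Xi=\frac1n\sum_i\mathbf 1_{\|x_i\|\le R}\,(x_i,1)(x_i,1)^\top.$$
Restricting to $y=1$ and $\|x-\mu_1\|\le\kappa^{-1/2}$ shows that $\lambda_{\min}(\mathbb E\Xi)\ge c/\kappa$. The entries of $\Xi$ have variance $O(1/n)$.

For large $C$, Chebyshev's inequality now gives two bounds with probability at least $1-\delta$: $\lambda_{\min}(\Xi)\ge c/(2\kappa)$, and the gradient has norm below $ce^{-C_1\kappa}/(4\kappa)$. The loss on the boundary of the ball then exceeds its value at the center. By convexity the minimizer exists and lies in the ball, which gives the stated similarity. ∎

## B Proofs for Section 4

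We prove Theorem 4.1. A linear change of coordinates reduces it to $\Sigma=I$. Put $\sigma=\kappa^{-1/2}$, $\eta=\kappa^{-3/4}$, $c=\frac43\kappa^{1/4}$ and $\epsilon'=\sqrt\epsilon/32$. Write $x_i=\hat\mu_{y_i}+\sigma z_i$, and let $S_k$ be the average of $z_iz_i^\top$ over class $k$.

With probability at least $1-\delta$, every class satisfies
$$|K\pi_k-1|\le\epsilon',\quad\|S_k-I\|_{\rm op}\le\epsilon',\quad\|\hat\mu_k-\mu_k\|\le\sigma,\quad \operatorname{avg}_{y_i=k}e^{\|z_i\|}\le M_0,$$
where $M_0=M_0(d,K,\delta)$. This follows from the Chernoff bound, Gaussian tails, Markov's inequality, and the following covariance bound (Vershynin, 2018, Theorem 4.6.1). For $m\ge d+x$ standard Gaussian vectors, the empirical second moment matrix is within $C\sqrt{(d+x)/m}$ of $I$ in operator norm with probability at least $1-2e^{-x}$.

We work on this event. Limits below are as $\kappa\to\infty$, uniformly in $n$ and $S$.

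**Step 1: Expanding the Restricted Loss.**

Write $f=c\varphi$, where $\varphi$ has weight rows $v_k$. Let $m_{rs}=(\hat\mu_r+\hat\mu_s)/2$ and $\tau_{rs}=(\varphi_r-\varphi_s)(m_{rs})/\sigma$. Define a norm on classifiers by
$$\|\varphi\|_*^2=\sum_{r\ne s}\big(\|v_{rs}\|^2+2\tau_{rs}^2\big).$$
Let $\varphi^0$ be the nearest-mean classifier, which has $v_{rs}=\hat\mu_{rs}$ and $\tau_{rs}=0$. Put $R=\|\varphi^0\|_*$, and let $\mathcal B$ be the ball of radius $\sqrt\epsilon R/2$ around $\varphi^0$.

Let $\mathcal L=\mathcal L_S^{\mathcal R_\kappa}$. Define $\mathcal L^\circ\le\mathcal L$ by restricting the sum in $\ell$ to the classes of the two parents. Pairs from the same class contribute $0$. With $\xi=2\lambda-1$, a pair $(i,j)$ from classes $r\ne s$ contributes $\log(2\cosh(u/2))-\xi u/2$, where
$$u=c\sigma\big(\tau_{rs}+\tfrac12v_{rs}^\top(z_i+z_j)\big)+c\eta\xi\,v_{rs}^\top(x_i-x_j).$$
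We have $\mathbb E\xi=0$, $\mathbb E\xi^2=1/3$, and $\log\cosh(u/2)=u^2/8+O(u^4)$ for all real $u$. Also $c\sigma\to0$, $\eta/\sigma\to0$, and the empirical fourth moments of the $z_i$ are bounded. So, uniformly on $\mathcal B$,
$$\frac{16K^2}{c^2\sigma^2}\big(\mathcal L^\circ(c\varphi)-\mathcal L^\circ(0)\big)=q(\varphi)+o(1),\tag{12}$$
where
$$q(\varphi)=\sum_{r\ne s}K^2\pi_r\pi_s\Big(2\tau_{rs}^2+\tfrac12v_{rs}^\top(S_r+S_s)v_{rs}-2v_{rs}^\top\hat\mu_{rs}\Big).$$
Expanding this quadratic at $\varphi^0$ gives
$$\tfrac12\|\chi\|_*^2-4\epsilon'R\|\chi\|_*\le q(\varphi^0+\chi)-q(\varphi^0)\le3\|\chi\|_*^2+4\epsilon'R\|\chi\|_*.\tag{13}$$
In particular, $q\ge q(\varphi^0)+\epsilon R^2/16$ on the boundary of $\mathcal B$.

**Step 2: Controlling the Omitted Classes.**

With $P$ as in Appendix A.1, let $p(x)=P(x-\frac1K\sum_k\hat\mu_k)$, so that $p(\hat\mu_k)=u_k$. Its offsets $\tau_{rs}$ vanish, and $\|p\|_*=O(1)$. By (13), there is a fixed $\gamma>0$ such that $\varphi^1=\varphi^0+\gamma p$ is interior to $\mathcal B$ and $q(\varphi^1)\le q(\varphi^0)+\epsilon R^2/32$.

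Let $t\notin\{r,s\}$, where $r=s$ is allowed. Since the means are not obtuse,
$$(\varphi_r^1-\varphi_t^1)(m_{rs})\ge\tfrac12\hat\mu_{rt}^\top\hat\mu_{st}+\tfrac\gamma2\ge\tfrac\gamma2-o(1).$$
A mixed point lies within $O(\eta)+\sigma(\|z_i\|+\|z_j\|)$ of its midpoint $m_{rs}$. Using $\log(1+x)\le x$ and $c\sigma\to0$, we get
$$\mathcal L(c\varphi^1)-\mathcal L^\circ(c\varphi^1)\le K\,\mathbb E\,e^{-c\gamma/3+O(c\sigma)(\|z_i\|+\|z_j\|)}\le KM_0^2e^{-c\gamma/3}=o(c^2\sigma^2).$$

**Step 3: Locating the Minimizers.**

By (12) and Step 2, every boundary point $\varphi$ of $\mathcal B$ satisfies $\mathcal L(c\varphi)\ge\mathcal L^\circ(c\varphi)>\mathcal L(c\varphi^1)$ for large $\kappa$. By convexity, minimizers exist and all lie in $c\mathcal B$.

On $\mathcal B$ we have $\sum\|v_{rs}-\mu_{rs}\|^2\le\epsilon\sum\|\mu_{rs}\|^2$ for large $\kappa$. This gives similarity at least $\sqrt{1-\epsilon}\ge1-\epsilon$. The bound at the midpoints follows from $\tau_{rs}=O(1)$, $\|\hat\mu_k-\mu_k\|\le\sigma$ and $\|W\|=\Theta(c)$. ∎

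## C Technical Lemmas

**Lemma C.1.** *Let $K\ge3$, $|\omega_1|\ge|\omega_2|\ge\cdots$ and $\|\omega\|\le1$. If the support of $U$ in (7) contains no spoiler pair, then (9) holds.*

*Proof.* If $\|\omega\|<1$, the support is all of $H$, which contains the spoiler pair $(0,e_3-e_2)$. So $\|\omega\|=1$ and $\omega_1\ne0$.

Let $\mathcal V$ be the support of $\sum_{j\ge2}\omega_ju_{I_j}$. Then $\mathcal V+\omega_1u_k\subset\operatorname{supp}U$ for every $k$. For any labels $(y_j)$, every limit point of the partial sums $\sum_{j=2}^N\omega_ju_{y_j}$ lies in $\mathcal V$, because the random tail after $N$ tends to $0$ in $L^2$.

Choose labels greedily: give each positive weight to a currently smallest coordinate, and each other weight to a currently largest one. The partial sums $z^N$ then satisfy $\operatorname{osc}(z^N)\le|\omega_1|$. Let $v^1\in\mathcal V$ be a limit point.

Suppose $\omega_1<0$. Let $t,r,s$ index the three largest coordinates of $v^1$, in that order. Then $(v^1+\omega_1u_t,\ v^1+\omega_1u_s)$ is a spoiler pair. Hence $\omega_1>0$.

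Write $z_{(1)}\ge z_{(2)}$ for the two largest coordinates of $z$. We claim that
$$\text{no }z\in\mathcal V\text{ satisfies }\ z_{(1)}-z_{(2)}\le\omega_1\le\operatorname{osc}(z).\tag{14}$$
Otherwise, let $r,t,s$ index its largest, second largest and smallest coordinates. Then $(z+\omega_1u_s,\ z+\omega_1u_t)$ is a spoiler pair.

Now obtain $v^N\in\mathcal V$ from $v^1$ by relabeling $j=2,\dots,N$, using label 1 if $\omega_j>0$ and label 2 otherwise. Suppose $N$ is the first index with $\operatorname{osc}(v^N)>\omega_1$. Write $v^N=v^{N-1}+\tau(e_t-e_s)$ with $\tau>0$ and $s\neq t$.

By (14), the top coordinate of $v^N$ exceeds all others by more than $\omega_1$. It must be $t$, because for $k\ne t$,
$$v_k^N-v_t^N\le v_k^{N-1}-v_t^{N-1}\le\omega_1.$$
For any $r\notin\{s,t\}$, the pair $(v^{N-1}+\omega_1u_r,\ v^N+\omega_1u_r)$ is then a spoiler pair. Therefore $\operatorname{osc}(v^N)\le\omega_1$ for all $N$.

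The relabeled partial sum is $v^N-v^1+z^N$, and its oscillation is $\sum_{j=2}^N|\omega_j|$. So this sum is at most $3\omega_1$, and all the series converge absolutely. Hence $z^N\to v^1$, and $v^N$ converges to some $z\in\mathcal V$ with $\operatorname{osc}(z)=\sum_{j\ge2}|\omega_j|\le\omega_1$. Equality is excluded by (14). ∎

The last lemma uses the first-passage argument of Hoffmann-Jørgensen (1974).

**Lemma C.2.** *Let $Z=\sum_j\gamma_j\zeta_j$ be a finite sum, where the $\zeta_j\in[-1,1]$ are independent and symmetric. If $\rho,\eta>0$, $\|\gamma\|\le\nu\le\eta/2$ and $x\ge2\eta$, then*
$$\mathbb E\,l\big(\rho(x+Z)\big)\le\big(2e^{-\rho\eta}+8\nu^2/\eta^2\big)\,\mathbb E\,l\big(\rho(x-\eta+Z)\big).$$

*Proof.* Let $y>0$. By Lévy's inequality, some partial sum exceeds $y$ with probability at most $2\mathbb P(Z>y)$. The first one to do so is at most $y+\nu$. Applying Chebyshev's inequality to the independent remainder gives
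$$\mathbb P(Z>y+\eta)\le(8\nu^2/\eta^2)\,\mathbb P(Z>y).\tag{15}$$
With $w(z)=\rho/(1+e^{\rho z})$, symmetry of $Z$ gives
$$\mathbb E\,l\big(\rho(x+Z)\big)=\int_{\mathbb R}w(z)\,\mathbb P(Z>x-z)\,dz.$$
On $z<\eta$, apply (15) with $y=x-\eta-z$. On $z\ge\eta$, use $w(z)\le2e^{-\rho\eta}w(z-\eta)$ and shift the variable by $\eta$. After extracting the respective factors, each integral is at most
$$\int_{\mathbb R}w(z)\,\mathbb P(Z>x-\eta-z)\,dz=\mathbb E\,l\big(\rho(x-\eta+Z)\big).\qquad∎$$
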